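\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{algorithm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\bf Lanczos Quadrature with Noisy Hessian-Vector Products:\\ Exact Limit, Failure Threshold, and the Cost of Symmetrizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

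\begin{abstract}
Stochastic Lanczos quadrature can estimate a Hessian log-determinant from Hessian-vector products that are themselves estimated from function values. Every product then has a fresh random error, and the projected matrix is nonsymmetric. The SPSA-SLQ method of Zhang and Spall takes its symmetric part. We determine what this computes when the dimension $d$ grows and the errors do not vanish. For a spectral distribution $\nu$ and isotropic errors of squared norm $t$, the projected matrix approaches an explicit Hessenberg matrix built from the free convolution of $\nu$ with a semicircle law. The symmetric part of this limit is positive definite at every depth exactly when $t\int x^{-2}\dd\nu\le1$. Below that threshold, SPSA-SLQ underestimates the log-determinant by an explicit multiple of $d$. Omitting the symmetrization removes this error. With $n_v$ probes and the same evaluations, the root-mean-square error over all runs becomes $\mathcal O(1+\sqrt{d/n_v})$.
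\end{abstract}

\section{Introduction}
\label{sec:introduction}

Log-determinants of Hessians and information matrices measure how well data determine the parameters of a model, and they serve as criteria for designing experiments \cite{pronzato}. In a large simulation model, even one Hessian-vector product (HVP) may have to be estimated from noisy function values. Accurate products are expensive. In this paper, we study quadrature with products whose errors are comparable to the products themselves.

Zhang and Spall \cite{zhangspall} feed simultaneous perturbation stochastic approximation (SPSA) products \cite{spall} into stochastic Lanczos quadrature (SLQ) \cite{ubaru}. They symmetrize the projected matrix and stop if the result is not positive definite. Their error bound covers runs with sufficiently small product errors and gives no probability of completion. We ask three questions about the symmetrization. What does the symmetrized matrix estimate? When is it positive definite? What happens if the step is left out?

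Analyses of inexact Krylov methods treat product errors as small perturbations \cite{greenbaum,simoncini,musco}, as does recent work on finite-difference Hessian products \cite{granziol}. Chen and Trogdon \cite{chentrogdon} obtain forward stability from sup-norm bounds on orthogonal polynomials, an idea we use below. Independent unbiased products give unbiased estimates in a Chebyshev recurrence \cite{adams}. That argument needs coefficients fixed in advance from a known spectral interval, whereas Lanczos coefficients depend on the errors.

Deterministic limits of Krylov methods are known for sample covariance matrices \cite{paquette} and shifted Ginibre matrices \cite{cgt}. The latter correspond here to Gaussian errors and a Hessian proportional to the identity. Chen, Cheng, and Fan \cite{asymmetry} showed that retaining asymmetry reduces eigenvalue bias for a noisy low-rank matrix. Our description uses Biane's theory of free convolution with a semicircle law \cite{biane}. It is also related to the Brown measure computed by Ho and Zhong \cite{hozhong}.

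We identify the limit of the noisy projection for a general spectrum and any constant error level, at depths up to a power of the dimension (Theorem~\ref{thm:limit}). This gives a sharp completion threshold, the exact bias of symmetrization, and an all-run error bound for the unsymmetrized estimator up to the same threshold (Theorem~\ref{thm:main}). Theorem~\ref{thm:general} treats arbitrary Hessians and varying error levels under a stronger replication requirement. Two examples evaluate the formulas.

\section{Problem Formulation}
\label{sec:problem}

A criterion on $\R^d$ has Hessian $\bm H$ at $\bm\theta_0$, where $\mu\bm I\preceq\bm H\preceq L\bm I$ and $0<\mu<L$. Put $\kappa=L/\mu$. The target is
\[
\mathcal L=\log\det\bm H .
\]
For a unit vector $\bm q$ and a vector $\bm\Delta$ of independent random signs, measure the criterion at the four points $\bm\theta_0\pm h\bm q\pm c\bm\Delta$. The mixed difference of these measurements, divided by $4ch$, is the contrast
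\begin{equation}
Y=\bm\Delta^\top\bm H\bm q+\epsilon .
\label{eq:contrast}
\end{equation}
We take the $\epsilon$ to be identically distributed and independent of each other and of all other draws. They have mean zero and variance $\sigma^2$, and $\|\epsilon\|_{L^8}\le C_0\sigma$. This model is exact for a quadratic criterion with independent additive measurement errors. Measurement variance $\sigma_0^2$ then gives $\sigma^2=\sigma_0^2/(4c^2h^2)$. Finite-difference bias is outside our analysis.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Also $\sym(\bm A)=(\bm A+\bm A^\top)/2$. For a matrix with spectrum in the open right half-plane, the principal logarithm is
\begin{equation}
\log\bm A=\int_0^\infty\bigl[(1+s)^{-1}\bm I-(s\bm I+\bm A)^{-1}\bigr]\dd s .
\label{eq:log}
\end{equation}

\section{Symmetrized and Unsymmetrized Estimators}
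\label{sec:estimator}

\subsection{Projection from SPSA Products}

Draw a probe $\bm z$ of independent random signs and set $\bm q_1=\bm z/\sqrt d$. Fix a depth $m\le d$. At step $j\le m$, use $N$ fresh contrasts in direction $\bm q_j$ to form
\begin{equation}
\widehat{\bm u}_j=\frac1N\sum_{k=1}^NY_k\bm\Delta_k=\bm H\bm q_j+\bm\omega_j .
\label{eq:product}
\end{equation}
With $\bm Q_j=[\bm q_1,\ldots,\bm q_j]$, set
\begin{equation}
\bm r_j=(\bm I-\bm Q_j\bm Q_j^\top)\widehat{\bm u}_j,\qquad
\bm q_{j+1}=\bm r_j/\|\bm r_j\|\quad(j<m).
\label{eq:orthog}
\end{equation}
If $\bm r_j=\bm0$, a fixed rule chooses a unit vector orthogonal to the previous ones. Put $\bm W_m=[\bm\omega_1,\ldots,\bm\omega_m]$ and
\[
\bm A_m=\bm Q_m^\top[\widehat{\bm u}_1,\ldots,\widehat{\bm u}_m],\qquad
\bm S_m=\sym(\bm A_m).
\]
The matrix $\bm A_m$ is upper Hessenberg with subdiagonal entries $\|\bm r_j\|$. Its leading $k\times k$ block is $\bm A_k$, and
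\begin{equation}
\bm H\bm Q_m+\bm W_m=\bm Q_m\bm A_m+\bm r_m\bm e_m^\top .
\label{eq:arnoldi}
\end{equation}

\subsection{Two Quadrature Rules}

The SPSA-SLQ estimate $\widehat{\mathcal L}_{\rm S}$ of \cite{zhangspall} averages $d\,\bm e_1^\top\log(\bm S_m)\bm e_1$ over $n_v$ independent runs. It \emph{completes} if every $\bm S_m$ is positive definite and every $\|\bm r_j\|$, $j<m$, exceeds a fixed tolerance $\tau$. Otherwise it returns no estimate.

Algorithm~\ref{alg:main} applies the logarithm to $\bm A_m$ itself. Its safeguard serves only to bound the contribution of exceptional runs.

\begin{algorithm}[t]
\caption{Unsymmetrized quadrature}
\label{alg:main}
\textbf{Given:} Depth $m$, probe count $n_v$, and replication count $N$.
\begin{enumerate}
\item \textbf{Project.} For each probe, run \eqref{eq:product}--\eqref{eq:orthog} independently and form $\bm A_m$.
\item \textbf{Evaluate.} If $\bm S_m\succeq\bm I/m$ and $\|\bm A_m\|\le m$, set $\ell=\bm e_1^\top\log(\bm A_m)\bm e_1$. Otherwise set $\ell=0$.
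\item \textbf{Average.} Return the mean $\widehat{\mathcal L}_{\rm A}$ of the $n_v$ values $d\ell$.
\end{enumerate}
\end{algorithm}

\section{High-Dimensional Log-Determinant Error Analysis}
\label{sec:error}

We work in exact arithmetic. Fix an error level $t>0$ and a probability measure $\nu$ on $[\mu,L]$. Constants $C$ may change between occurrences and depend on $\nu,t,\mu,L,C_0$, but never on $d,m,n_v$.

\subsection{Conditional Moments of the Product Errors}

Let $\mathscr F_j$ contain everything drawn before the $j$th product.

\begin{assumption}
\label{ass:noise}
For $j\le m$ and $\bm b\in\R^d$,
\[
\E[\bm\omega_j\mid\mathscr F_j]=\bm0,\qquad
\E[(\bm b^\top\bm\omega_j)^4\mid\mathscr F_j]\le C_0d^{-2}\|\bm b\|^4 .
\]
For $j<m$ and each deterministic orthogonal projection $\bm\Pi$,
\[
\|\bm\omega_j^\top\bm\Pi\bm\omega_j-t\tr(\bm\Pi)/d\|_{L^4}\le C_0d^{-1/2}.
\]
\end{assumption}

\begin{assumption}
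\label{ass:spectrum}
The eigenvalue distribution of $\bm H$ is within $C_0d^{-1/2}$ of $\nu$ in Wasserstein-1 distance. Each eigenvalue is within $C_0d^{-1/2}$ of $\supp\nu$. Moreover, $\supp\nu$ lies in the open set
\[
U=\{u\in\R:\varphi(u)>1\},\qquad
\varphi(u)=t\int\frac{\dd\nu(x)}{(u-x)^2}.
\]
\end{assumption}

The last condition holds for every $t$ if $\nu$ has finite support. It also does so for densities on finitely many intervals that vanish no faster than linearly. In both cases $\varphi=\infty$ on $\supp\nu$.

\begin{lemma}[SPSA errors]
\label{lem:spsa}
Let $N\ge d/C_0$ and $t_j=d(\|\bm H\bm q_j\|^2+\sigma^2)/N$. Conditional on $\mathscr F_j$, the error $\bm\omega_j$ has mean zero and covariance at most $2t_j\bm I/d$. Its conditional norms satisfy
\begin{align*}
\|\bm b^\top\bm\omega_j\|_{L^4}&\le C\sqrt{t_j/d}\,\|\bm b\|,\\
\|\bm\omega_j^\top\bm\Pi\bm\omega_j-t_j\tr(\bm\Pi)/d\|_{L^4}&\le Ct_jd^{-1/2},
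\end{align*}
where $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
Put $\bm p=\bm H\bm q_j$ and scale so that $\|\bm p\|^2+\sigma^2=1$. Then $N\bm\omega_j$ is a sum of independent centered vectors $\bm X_k=Y_k\bm\Delta_k-\bm p$ with covariance $\bm I+\bm p\bm p^\top-2\diag(p_i^2)$. The Khintchine and H\"older inequalities give $\|\bm b^\top\bm X_k\|_{L^4}\le C\|\bm b\|$ and $\|\bm X_k\|_{L^8}\le C\sqrt d$.

For martingale differences $Z_k$, Burkholder's inequality gives $\|\sum Z_k\|_{L^4}^2\le C\sum\|Z_k\|_{L^4}^2$. This proves the first bound. Applied to each coordinate, it also gives $\|\sum_{l<k}\bm X_l\|_{L^4}\le C\sqrt{Nd}$. Now write
\[
N^2\bm\omega_j^\top\bm\Pi\bm\omega_j=\sum_k\bm X_k^\top\bm\Pi\bm X_k+2\sum_k\bm X_k^\top\bm\Pi\sum_{l<k}\bm X_l .
\]
The first sum has mean $N(\tr\bm\Pi+\mathcal O(1))$ and centered $L^4$ norm at most $Cd\sqrt N$. The second is a martingale with $L^4$ norm at most $CN\sqrt d$. Divide by $N^2$.
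\end{proof}

Thus SPSA satisfies Assumption~\ref{ass:noise}, after enlarging $C_0$, when the $t_j$ are bounded and $\|t_j-t\|_{L^4}=\mathcal O(d^{-1/2})$ for $j<m$. This happens in three settings.
\begin{enumerate}
\item \emph{Dominant measurement noise:} $\sigma^2\ge\sqrt d$ and $N=\lceil d\sigma^2/t\rceil$. Any fixed $\sigma_0>0$ gives this case for large $d$, since the locality condition in \cite{zhangspall} bounds $h+c\sqrt d$.
\item \emph{Depth two,} as in all experiments of \cite{zhangspall}: $\sigma$ is bounded and $N=\lceil d(\sigma^2+\int x^2\dd\nu)/t\rceil$.
\item \emph{Equalized replication:} $\sigma$ is bounded and step $j$ uses $N=\lceil d\max(\mu^2,V_j)/t\rceil$. Here $V_j$ is the mean square of $d$ pilot contrasts in direction $\bm q_j$.
\end{enumerate}

\subsection{The Limiting Projection}

Let $\nu_t$ be the free convolution of $\nu$ with the centered semicircle law of variance $t$. Its support $E$ lies in $[\mu-2\sqrt t,L+2\sqrt t]$. Define
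\[
G(z)=\int\frac{\dd\nu(x)}{z-x},\qquad
K(z,w)=\int\frac{\dd\nu(x)}{(z-x)(w-x)},
\]
and define $G_t,K_t$ in the same way from $\nu_t$. Put $\zeta(a)=a-tG_t(a)$.

We use the following results of Biane \cite{biane}. Off the real axis, $G_t=G\circ\zeta$. The function $\zeta$ extends continuously from the upper half-plane to $\R$. Write its boundary value as $\zeta(y)=\xi(y)+\ii v(y)$. Then $\xi$ is an increasing homeomorphism of $\R$, and $\nu_t$ has density $v/(\pi t)$. Finally, $v(y)>0$ exactly when $\xi(y)\in U$, and in that case
\begin{equation}
t\int\frac{\dd\nu(x)}{(\xi(y)-x)^2+v(y)^2}=1 .
\label{eq:boundary}
\end{equation}
In particular, $\xi(E)=\overline U$ and $v\le\sqrt t$.

Let $P_0,P_1,\ldots$ be the orthonormal polynomials of $\nu_t$ with positive leading coefficients. For a polynomial $f$, define
\begin{align}
(Df)(y)&=\int\frac{f(y)-f(y')}{y-y'}\,\dd\nu_t(y'),\nonumber\\
(\mathcal Af)(y)&=yf(y)-t(Df)(y).
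\label{eq:operator}
\end{align}
The limiting projection will be the $m\times m$ matrix
\[
(\bm A_m^\star)_{ij}=\int P_{i-1}\,\mathcal AP_{j-1}\,\dd\nu_t,\qquad
\bm S_m^\star=\sym(\bm A_m^\star).
\]
Since $D$ lowers degrees, $\bm A_m^\star$ is upper Hessenberg. Its diagonal and subdiagonal are those of the Jacobi matrix of $\nu_t$.

\begin{lemma}[Kernel and polynomial bounds]
\label{lem:kernel}
For $a,b\in\mathbb C\setminus E$,
\begin{gather}
[1-tK(\zeta(a),\zeta(b))]\,[1+tK_t(a,b)]=1,\label{eq:kernel}\\
\dist(\zeta(a),\supp\nu)\ge\tfrac12\dist(a,E).\label{eq:distance}
\end{gather}
The set $E$ is a finite union of intervals. If $j\le m$ and $\dist(a,E)\le m^{-2}$, then $|P_j(a)|\le Cm^2$.
\end{lemma}
\begin{proof}
For $a\notin E$, the point $\zeta(a)$ is either nonreal or outside $\overline U$. It therefore avoids $\supp\nu$, and $a=\zeta(a)+tG(\zeta(a))$ throughout $\mathbb C\setminus E$. Taking differences gives
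\begin{align*}
a-b&=(\zeta(a)-\zeta(b))[1-tK(\zeta(a),\zeta(b))],\\
\zeta(a)-\zeta(b)&=(a-b)[1+tK_t(a,b)].
\end{align*}
This proves \eqref{eq:kernel}, by continuity when $a=b$. The choice $b=\bar a$ gives $t\int|\zeta(a)-x|^{-2}\dd\nu<1$. The Cauchy--Schwarz inequality then yields
\begin{equation}
|a-b|\le2|\zeta(a)-\zeta(b)| .
\label{eq:lipschitz}
\end{equation}
By Rouch\'e's theorem, the image of the open disk of radius $\dist(a,E)$ about $a$ contains the disk of half that radius about $\zeta(a)$. This proves \eqref{eq:distance}.

The function $\varphi$ is smooth with $\varphi''>0$ off $\supp\nu$, so every component of $U$ meets $\supp\nu$. By compactness there are finitely many components. An endpoint $u_0=\xi(y_0)$ of a component lies outside $\supp\nu$. There $\varphi(u_0)=1$, and the derivative into the component is nonnegative. For nearby $u=\xi(y)$ in the component, \eqref{eq:boundary} gives
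\[
(u-u_0)^2/C\le\varphi(u)-1\le Cv(y)^2 .
\]
Together with \eqref{eq:lipschitz} at the boundary, this implies $|y-y_0|\le Cv(y)$. Hence the density of $\nu_t$ is at least $\dist(y,\partial I)/C$ on each component $I$ of $\xi^{-1}(U)$.

By Markov's polynomial inequality, $|P_j|\ge\frac12\sup_I|P_j|$ on a subinterval of length $|I|/(4m^2)$. That subinterval has $\nu_t$-measure at least $m^{-4}/C$, so $\sup_I|P_j|\le Cm^2$. Within distance $m^{-2}$ of $I$, Bernstein's ellipse inequality increases this bound by at most $(1+C/m)^m$.
\end{proof}

Identity \eqref{eq:kernel} is a standard consequence of subordination. It expresses the correspondence between circular and semicircular noise that underlies the free Segal--Bargmann transform \cite{bianeSB}.

\begin{lemma}[Symmetric part and mean values]
\label{lem:symmetric}
For every real polynomial $f$,
\begin{align}
\int f\,\mathcal Af\,\dd\nu_t&=\int\xi f^2\,\dd\nu_t,\label{eq:realpart}\\
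\int f\,\dd\nu&=\int\!\!\int_0^1\re f(\xi+\ii\theta v)\,\dd\theta\,\dd\nu_t .
\label{eq:meanvalue}
\end{align}
\end{lemma}
\begin{proof}
Exchanging $y$ and $y'$ gives
\[
\int fDf\,\dd\nu_t=\frac12\iint\frac{f(y)^2-f(y')^2}{y-y'}\,\dd\nu_t(y)\,\dd\nu_t(y').
\]
Replace $(y-y')^{-1}$ by $\re(y-y'+\ii\eta)^{-1}$. The right side becomes $\int f(y)^2\re G_t(y+\ii\eta)\,\dd\nu_t(y)$. Dominated convergence as $\eta\downarrow0$ proves \eqref{eq:realpart}.

Let $F$ be a real polynomial with $F'=f$. On a large circle in the $a$-plane, substitute $z=\zeta(a)$ and $tG(z)=a-z$. Integration by parts gives
\[
t\int f\,\dd\nu=\frac t{2\pi\ii}\oint f(z)G(z)\,\dd z=-\frac1{2\pi\ii}\oint F(\zeta(a))\,\dd a .
\]
Collapsing the contour onto $E$ gives $\pi^{-1}\int_E\im F(\xi+\ii v)\,\dd y$. Now use $\im F(\xi+\ii v)=v\int_0^1\re f(\xi+\ii\theta v)\,\dd\theta$ and the density of $\nu_t$.
\end{proof}

Thus $\bm S_m^\star$ is multiplication by $\xi$ in $L^2(\nu_t)$, compressed to polynomials of degree below $m$. The first computation is Voiculescu's conjugate-variable identity \cite{voiculescu}. Spreading $\nu_t$ uniformly along the segments from $\xi-\ii v$ to $\xi+\ii v$, as in \eqref{eq:meanvalue}, gives the Brown measure of \cite{hozhong}. Symmetrization keeps only the real part of each point of this planar distribution.

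\subsection{Projection Stability}

A step-by-step perturbation argument for \eqref{eq:orthog} loses a factor at every step. We avoid this by deriving a linear equation for inner products of resolvent vectors.

Let $\bm V=[\bm q_1,t^{-1/2}\bm W_{m-1}]$, and let $\Sigma$ be the union of $\supp\nu$ and the spectrum of $\bm H$. Define the isotropy defect
\[
\varepsilon=\sup_f\Bigl\|\bm V^\top f(\bm H)\bm V-\Bigl(\int f\,\dd\nu\Bigr)\bm I_m\Bigr\| .
\]
The supremum is over complex 1-Lipschitz functions on $\Sigma$ with $|f|\le1$.

\begin{lemma}[Deterministic stability]
\label{lem:stability}
Under Assumption~\ref{ass:spectrum}, there is $C$ such that $Cm^2\le\sqrt d$ and $Cm^{19}\varepsilon\le1$ imply
\[
\|\bm A_m-\bm A_m^\star\|\le Cm^{19}\varepsilon+\|\bm Q_m^\top\bm\omega_m\| .
\]
For every $m$, $\|\bm A_m^\star\|\le L+\sqrt t$, and the subdiagonal entries of $\bm A_m^\star$ are at least $\sqrt t$.
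\end{lemma}
\begin{proof}
\emph{Extending the run.} Enlarge $\R^d$ by countably many orthogonal copies of $L^2(\nu)$, on each of which $\bm H$ acts as multiplication by $x$. From step $m$ onward, use as the error the constant function $\sqrt t$ in a new copy. Continue \eqref{eq:orthog} indefinitely. This produces an isometry $\bm Q$ from $\ell^2$, a bounded operator $\bm W$ whose columns are the errors, and a Hessenberg operator $\bm A$ on $\ell^2$ with
\[
\bm Q\bm A=\bm H\bm Q+\bm W,\qquad\|\bm A\|\le L+\sqrt{t(1+\varepsilon)} .
\]
The leading $m\times m$ block of $\bm A$ is $\bm A_m-\bm Q_m^\top\bm\omega_m\bm e_m^\top$, where $\bm\omega_m$ is the original error. The extended family $[\bm q_1,t^{-1/2}\bm W]$ still has defect $\varepsilon$. Below we complexify, and transposes denote bilinear products.

\emph{Resolvent vectors.} Put $\delta=m^{-2}$ and $\mathcal D=\{a:\dist(a,E)\ge\delta\}$. Take $a,b\in\mathcal D$ and set $z=\zeta(a)$, $w=\zeta(b)$. By \eqref{eq:distance} and Assumption~\ref{ass:spectrum}, both points are at distance at least $\delta/4$ from $\Sigma$. Hence $(z-x)^{-1}(w-x)^{-1}$ has modulus and Lipschitz constant at most $C\delta^{-3}$ on $\Sigma$. By \eqref{eq:kernel},
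\begin{align*}
\|(z-\bm H)^{-1}\bm W\|^2&\le tK(z,\bar z)+C\delta^{-3}\varepsilon\\
&\le1-(1+t\delta^{-2})^{-1}+C\delta^{-3}\varepsilon<1 .
\end{align*}
Since $(z-\bm H)^{-1}\bm Q(z-\bm A)=\bm Q-(z-\bm H)^{-1}\bm W$, the operator $z-\bm A$ is bounded below. Thus $z$ is not a boundary point of the spectrum of $\bm A$. The set $\zeta(\mathcal D)$ is connected and unbounded, so it lies outside that spectrum.

We may therefore define $\bm x_a=(\zeta(a)-\bm A)^{-1}\bm e_1$. It satisfies
\[
\bm Q\bm x_a=(z-\bm H)^{-1}(\bm q_1+\bm W\bm x_a).
\]
The definition of $\varepsilon$ gives the linear equation
\[
\bm x_a^\top\bm x_b=K(z,w)(1+t\bm x_a^\top\bm x_b)+e_{ab},
\]
where $|e_{ab}|^2\le C\delta^{-6}\varepsilon^2(1+t\|\bm x_a\|^2)(1+t\|\bm x_b\|^2)$. Solving it with \eqref{eq:kernel},
\[
\bm x_a^\top\bm x_b=K_t(a,b)+[1+tK_t(a,b)]e_{ab}.
\]
Here $|K_t|\le\delta^{-2}$ and $\delta^{-5}\varepsilon$ is small. Taking $b=\bar a$ shows that $\|\bm x_a\|^2\le C\delta^{-2}$. Consequently
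\begin{equation}
|\bm x_a^\top\bm x_b-K_t(a,b)|\le C\delta^{-7}\varepsilon=Cm^{14}\varepsilon .
\label{eq:gramkernel}
\end{equation}

\emph{An exact intertwining map.} For a polynomial $f$, define
\[
\Psi f=\frac1{2\pi\ii}\oint f(a)\bm x_a\,\dd a .
\]
The contour is $\partial\mathcal D$, oriented counterclockwise around $E$. It has length at most $C$ and may be moved to a large circle. There $\bm x_a=\bm e_1/a+\mathcal O(a^{-2})$, so $\Psi1=\bm e_1$. Also
\begin{align*}
\bm A\bm x_a&=(a-tG_t(a))\bm x_a-\bm e_1,\\
f(a)G_t(a)&=(Df)(a)+\mathcal O(1/a).
\end{align*}
These relations give $\bm A\Psi=\Psi\mathcal A$.

The polynomial $\mathcal A^k1$ is monic of degree $k$, and its image under $\Psi$ is $\bm A^k\bm e_1$. Therefore $\bm R=[\Psi P_0,\ldots,\Psi P_m]$ is a real upper triangular matrix of order $m+1$ with nonnegative diagonal. Integrate \eqref{eq:gramkernel} against $P_i(a)P_j(b)$ in both variables. Cauchy's formula and Lemma~\ref{lem:kernel} give
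\[
\|\bm R^\top\bm R-\bm I\|_F\le Cm\cdot m^4\cdot m^{14}\varepsilon .
\]

\emph{Comparing the projections.} Put $\bm Z=\bm R^\top\bm R-\bm I$. By hypothesis we may assume $\|\bm Z\|_F\le1/4$. For $0\le s\le1$, let $\bm I+\bm F_s$ be the upper Cholesky factor of $\bm I+s\bm Z$. Triangularity gives
\[
\sqrt2\|\bm F_s\|_F\le\|\bm F_s+\bm F_s^\top\|_F\le\|\bm Z\|_F+\|\bm F_s\|_F^2 .
\]
Continuity from $\bm F_0=\bm0$ forces $\|\bm R-\bm I\|_F\le\|\bm Z\|_F$. Let $\bm B,\bm B^\star$ be the leading $(m+1)\times m$ blocks of $\bm A,\bm A_{m+1}^\star$, and let $\bm R_m$ be the leading $m\times m$ block of $\bm R$. The intertwining relation reads $\bm B^\star=\bm R^{-1}\bm B\bm R_m$. Hence $\|\bm B-\bm B^\star\|\le Cm^{19}\varepsilon$, which proves the first claim.

Finally, replace $\R^d$ by one more copy of $L^2(\nu)$, take $\bm q_1=1$, and use the constant-function errors from the first step. The same argument applies with $\varepsilon=0$ and gives $\bm B=\bm B^\star$. In this run each error is orthogonal to $\bm H\bm q_j$ and to $\bm q_1,\ldots,\bm q_j$. Every residual thus has norm at least $\sqrt t$, and the remaining claims follow.
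\end{proof}

\begin{theorem}[Limit of the noisy projection]
\label{thm:limit}
Under Assumptions~\ref{ass:noise} and~\ref{ass:spectrum}, for every $0<\eta\le1$,
\begin{equation}
\Pb(\|\bm A_m-\bm A_m^\star\|>\eta)\le C\Bigl(\frac{m^{20}}{\eta\sqrt d}\Bigr)^4 .
\label{eq:limit}
\end{equation}
\end{theorem}
\begin{proof}
Extend each $f$ in the definition of $\varepsilon$ to $[\mu,L]$ with the same bounds, and write $f(x)=f(\mu)+\int_\mu^Lf'(s)1_{\{x>s\}}\,\dd s$. Let $\bm\Pi_s$ be the spectral projection of $\bm H$ onto $(s,\infty)$. Then
\begin{align*}
\varepsilon\le{}&\|\bm V^\top\bm V-\bm I\|_F+C_0d^{-1/2}\\
&+\int_\mu^L\|\bm V^\top\bm\Pi_s\bm V-d^{-1}\tr(\bm\Pi_s)\bm I\|_F\,\dd s .
\end{align*}
Every entry of these matrices has $L^4$ norm at most $Cd^{-1/2}$. For the $(1,1)$ entry this is the moment bound for a Rademacher quadratic form. For the others it follows from Assumption~\ref{ass:noise}, conditioning on the earlier column in off-diagonal entries. Thus $\|\varepsilon\|_{L^4}\le Cm/\sqrt d$. Similarly, $\|\bm Q_m^\top\bm\omega_m\|_{L^4}\le C\sqrt{m/d}$. Apply Lemma~\ref{lem:stability} and Markov's inequality. If the lemma's condition on $m^2/\sqrt d$ fails, \eqref{eq:limit} is trivial after enlarging $C$.
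\end{proof}

Theorem~\ref{thm:limit} does not require $t$ to be small. It also describes the usual reorthogonalized Lanczos method, which builds a symmetric tridiagonal matrix from the diagonal and subdiagonal of $\bm A_m$. With fresh product errors, that method computes the Gauss rule of $\nu_t$ in place of that of $\nu$.

\subsection{Error of the Unsymmetrized Quadrature}

Suppose $\bm S_m\succ\bm0$. For $s\ge0$, put
\[
\bm g(s)=(s+\bm A_m)^{-1}\bm e_1,\qquad\bm p(s)=(s+\bm H)^{-1}\bm q_1 .
\]
By \eqref{eq:arnoldi}, $(s+\bm H)\bm Q_m\bm g=\bm q_1+g_m\bm r_m-\bm W_m\bm g$. Multiply by $\bm p(s)^\top$ and use \eqref{eq:log} to obtain
\begin{multline}
\bm e_1^\top\log(\bm A_m)\bm e_1-\bm q_1^\top\log(\bm H)\bm q_1\\
=\int_0^\infty\bm p(s)^\top\Bigl[\sum_{j=1}^mg_j(s)\bm\omega_j-g_m(s)\bm r_m\Bigr]\dd s .
\label{eq:identity}
\end{multline}
The vector $\bm p(s)$ is fixed before any product is drawn. Hence $\bm p(s)^\top\bm\omega_j$ is of order $d^{-1/2}$, although $\|\bm\omega_j\|$ is of order one. The next lemma controls the weights.

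\begin{lemma}[Resolvent decay]
\label{lem:decay}
Let $\bm A$ be real and upper Hessenberg, with $\sym(\bm A)\succeq\alpha\bm I$ and $\alpha>0$. If $\bm b$ is supported on the first $i$ coordinates, then
\[
|\bm e_j^\top(s+\bm A)^{-1}\bm b|\le\frac{2\gamma^{(j-i)_+}\|\bm b\|}{\alpha+s},\qquad s\ge0,
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\|\bm A\|\le M$ and $\gamma=(1-\alpha^2/M^2)^{1/2}$.
\item[(ii)] $\bm A$ is within $\mu/4$ in norm of a symmetric matrix with spectrum in $[\mu,L]$, and $\gamma=e^{-1/\sqrt\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|(s+\bm A)^{-1}\|\le(\alpha+s)^{-1}$, which settles $j\le i$. Let $k=j-i>0$, and let $f$ be a polynomial of degree $k$ with $f(-s)=1$. Then $(1-f(x))/(s+x)$ has degree $k-1$. By the Hessenberg structure, the entry in question equals $\bm e_j^\top f(\bm A)(s+\bm A)^{-1}\bm b$. It suffices to find $f$ with $\|f(\bm A)\|\le2\gamma^k$.

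In case (i), we follow \cite{elman}. With $\beta=\alpha/M^2$, we have $\|\bm I-\beta\bm A\|\le\gamma$. Take $f(x)=[(1-\beta x)/(1+\beta s)]^k$.

In case (ii), we use the perturbed Chebyshev recurrence, as in \cite{musco}. Let $T_k,U_k$ be the Chebyshev polynomials, and let $\bm X$ be a symmetric contraction. The matrices $\bm Z_k=T_k(\bm X+\bm F)$ satisfy
\[
\bm Z_k=T_k(\bm X)+U_{k-1}(\bm X)\bm F+2\sum_{l=1}^{k-1}U_{k-1-l}(\bm X)\bm F\bm Z_l .
\]
Induction and comparison with the scalar case $\bm X=1$ give $\|\bm Z_k\|\le T_k(1+\|\bm F\|)$. Take $f$ proportional to $T_k((L+\mu-2x)/(L-\mu))$, and put $\vartheta(w)=\operatorname{arsinh}\sqrt{w/(L-\mu)}$. Then
\[
\|f(\bm A)\|\le\frac{\cosh(2k\vartheta(\mu/4))}{\cosh(2k\vartheta(\mu))}\le2e^{-k/\sqrt\kappa},
\]
because $\vartheta(\mu)-\vartheta(\mu/4)\ge1/(2\sqrt\kappa)$.
\end{proof}

\subsection{Total Log-Determinant Error}

Define
\[
\rho=t\int x^{-2}\,\dd\nu(x).
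\]

\begin{theorem}[Threshold, bias, and all-run error]
\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:spectrum} hold, and let $\tau<\sqrt t$.

(a) If $\rho>1$, there is $m_*=m_*(\nu,t)$ such that SPSA-SLQ completes with probability at most $C/d^2$ at every depth $m\ge m_*$.

(b) Let $\rho<1$, and let $d,m\to\infty$ with $m\le d^{1/90}$ and $n_v\le d$. Then SPSA-SLQ completes with probability tending to one. Moreover, $(\widehat{\mathcal L}_{\rm S}-\mathcal L)/d\to-\mathcal B$ in probability, where
\begin{align}
\mathcal B&=\frac12\int\!\!\int_0^1\log\Bigl(1+\frac{\theta^2v^2}{\xi^2}\Bigr)\dd\theta\,\dd\nu_t\nonumber\\
&\ge\frac{t^2}{3L^2(L-\mu+4\sqrt t)^2}.
\label{eq:bias}
\end{align}

(c) If $\rho<1$, there is $C$ such that, for $d\ge2$, $C\log d\le m\le d^{1/90}$, and every $n_v$,
\begin{equation}
\bigl[\E(\widehat{\mathcal L}_{\rm A}-\mathcal L)^2\bigr]^{1/2}\le C\bigl(1+\sqrt{d/n_v}\bigr).
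\label{eq:rmse}
\end{equation}
\end{theorem}
\begin{proof}
Put $u_-=\inf U$. Polynomials are dense in $L^2(\nu_t)$, and $\nu_t$ has no atoms. By \eqref{eq:realpart}, $\lambda_{\min}(\bm S_m^\star)$ exceeds $u_-$ and decreases to it. The function $\varphi$ is continuous and strictly increasing to the left of $\supp\nu$, with $\varphi(0)=\rho$. Hence $u_-$ has the sign of $1-\rho$. In particular, all $\bm S_m^\star$ are positive definite exactly when $\rho\le1$.

\emph{Part (a).} Choose $m_*$ with $\lambda_{\min}(\bm S_{m_*}^\star)<0$ and apply Theorem~\ref{thm:limit} at that depth. A negative eigenvalue of the leading block $\bm S_{m_*}$ forces one in $\bm S_m$.

\emph{Part (b).} Apply \eqref{eq:limit} with $\eta=d^{-1/100}$ and take a union bound over probes. With probability tending to one, every $\bm A_m$ is within $\eta$ of $\bm A_m^\star$. Then $\bm S_m\succeq(u_--\eta)\bm I$ and $\|\bm r_j\|\ge\sqrt t-\eta$ for $j<m$, so the method completes. Equation \eqref{eq:log} also gives $\|\log\bm S_m-\log\bm S_m^\star\|\le C\eta$.

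The compressions $\bm S_m^\star$ converge strongly to multiplication by $\xi$, and their spectra stay in a compact subset of $(0,\infty)$. Polynomial approximation gives
\[
\bm e_1^\top\log(\bm S_m^\star)\bm e_1\longrightarrow\int\log\xi\,\dd\nu_t .
\]
The points $\xi+\ii\theta v$ and $\supp\nu$ lie in a closed disk in the open right half-plane with real center. Taylor approximation on that disk extends \eqref{eq:meanvalue} to the logarithm. Thus
\[
\frac{\mathcal L}d\longrightarrow\int\log x\,\dd\nu=\int\!\!\int_0^1\log|\xi+\ii\theta v|\,\dd\theta\,\dd\nu_t .
\]
Subtracting the two limits gives $-\mathcal B$.

Since $\rho<1$, we have $v\le\sqrt t<L$ and $\xi\le L+\sqrt t<2L$ on $E$. Using $\log(1+x)\ge7x/8$ on $[0,1/4]$ gives $\mathcal B\ge\frac7{192L^2}\int v^2\dd\nu_t$. H\"older's inequality for the density $v/(\pi t)$ gives $\int v^2\dd\nu_t\ge\pi^2t^2/|E|^2$. This proves \eqref{eq:bias}.

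\emph{Part (c).} For one probe, put $X=\ell-\bm q_1^\top\log(\bm H)\bm q_1$. We show that
\begin{equation}
\E X^2\le C/d,\qquad|\E X|\le C/d .
\label{eq:twomoments}
\end{equation}
The variable $\bm q_1^\top\log(\bm H)\bm q_1$ has mean $\mathcal L/d$ and variance at most $2\|\log\bm H\|^2/d$. Independence of the runs then turns \eqref{eq:twomoments} into \eqref{eq:rmse}.

Set $\eta_k=\|\bm A_k-\bm A_k^\star\|$ for $k\le m$, and $\eta_{m+1}=\eta_m$. Let $\alpha=\min(1,u_-/2)$ and $\mathcal G=\{\eta_m\le\alpha\}$. The $\eta_k$ are nondecreasing, so Theorem~\ref{thm:limit} gives
\begin{equation}
\Pb(\mathcal G^c)\le Cm^{80}/d^2,\qquad
\|\eta_k1_{\mathcal G}\|_{L^2}\le Ck^{20}/\sqrt d .
\label{eq:good}
\end{equation}
The safeguard and \eqref{eq:log} imply $|X|\le Cm^2$ on every run. Since $m^{84}\le d$, the event $\mathcal G^c$ contributes at most $C/d$ to both quantities in \eqref{eq:twomoments}.

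On $\mathcal G$ the safeguard is passed, because $m$ is large. Lemma~\ref{lem:decay}(i) applies to both $\bm A_m$ and $\bm A_m^\star$ with $M=L+\sqrt t+1$. Choose the constant in the depth condition so that $\gamma^{m-1}\le1/d$. Assumption~\ref{ass:noise} gives $\|\bm r_m\|_{L^2}\le C$ and
\begin{equation}
\|\bm p(s)^\top\bm\omega_j\|_{L^2}\le\frac C{(\mu+s)\sqrt d}.
\label{eq:linear}
\end{equation}
On $\mathcal G$, the residual term in \eqref{eq:identity} therefore has $L^2$ norm at most $C/d$. The sum has $L^2$ norm at most $Cd^{-1/2}\sum_j\gamma^{j-1}$. This proves the first bound in \eqref{eq:twomoments}.

For the mean, put $\bm g^\star(s)=(s+\bm A_m^\star)^{-1}\bm e_1$ and
\[
Z=\int_0^\infty\bm p(s)^\top\bm W_m\bm g^\star(s)\,\dd s .
\]
The weights are deterministic, so $\E Z=0$. As above, $\|Z\|_{L^2}\le Cd^{-1/2}$. Hence $|\E Z1_{\mathcal G}|=|\E Z1_{\mathcal G^c}|\le C/d$ by \eqref{eq:good}.

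It remains to replace $\bm g$ by $\bm g^\star$ in \eqref{eq:identity}. We have $\bm g-\bm g^\star=(s+\bm A_m)^{-1}(\bm A_m^\star-\bm A_m)\bm g^\star$. Column $k$ of $\bm A_m^\star-\bm A_m$ is supported on the first $k+1$ coordinates and has norm at most $\eta_{k+1}$. Two applications of Lemma~\ref{lem:decay} give, on $\mathcal G$,
\[
|g_j-g_j^\star|\le\frac4{(\alpha+s)^2}\sum_{k=1}^m\gamma^{(j-k-1)_++k-1}\eta_{k+1}.
\]
Multiply by $|\bm p(s)^\top\bm\omega_j|$ and apply the Cauchy--Schwarz inequality with \eqref{eq:good} and \eqref{eq:linear}. After summing over $j$ and integrating over $s$, the expected replacement error is at most
\[
\frac Cd\sum_{k\ge1}(k+1)^{21}\gamma^{k-1}\le\frac Cd .
\]
This proves the second bound in \eqref{eq:twomoments}.
\end{proof}

For fixed $N$ and little measurement noise, the levels $t_j$ vary with $j$. The following bound covers that case. It uses neither assumption and places no lower bound on the residuals.

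\begin{theorem}[Arbitrary Hessians]
\label{thm:general}
Let $\mu\bm I\preceq\bm H\preceq L\bm I$, $m\le d$, and $N\ge32d(L^2+\sigma^2)/\mu^2$. There is an event $\mathcal G$ of probability at least $1-Cm^4/d^2$ on which $\bm S_m\succeq\frac34\mu\bm I$, and
\begin{multline*}
\bigl\|[d\,\bm e_1^\top\log(\bm A_m)\bm e_1-\bm z^\top\log(\bm H)\bm z]1_{\mathcal G}\bigr\|_{L^2}\\
\le2\sqrt{\kappa d}+4\kappa d\,e^{-(m-1)/\sqrt\kappa}.
\end{multline*}
Here $C$ depends only on $C_0$.
\end{theorem}
\begin{proof}
Take $\mathcal G=\{\|\bm W_m\|\le\mu/4\}$. All $t_j$ are at most $\mu^2/32$. By Lemma~\ref{lem:spsa}, each entry of $\bm W_m^\top\bm W_m-\diag(t_j)$ has $L^4$ norm at most $C\mu^2/\sqrt d$. Markov's inequality for its Frobenius norm bounds $\Pb(\mathcal G^c)$.

On $\mathcal G$, the matrix $\bm A_m$ is within $\mu/4$ of $\bm Q_m^\top\bm H\bm Q_m$. Lemma~\ref{lem:decay}(ii) applies with $\alpha=3\mu/4$, and $\|\bm r_m\|\le5L/4$. The covariance bound in Lemma~\ref{lem:spsa} gives \eqref{eq:linear} with constant $\mu/4$. The $L^2$ norm of \eqref{eq:identity} on $\mathcal G$ is therefore at most
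\[
\frac2{3(1-\gamma)\sqrt d}+\frac{10}3\kappa\gamma^{m-1}.
\]
Use $1-\gamma\ge1/(2\sqrt\kappa)$ and multiply by $d$.
\end{proof}

\subsection{Parameter Dependence and Computational Cost}

Both estimators use $4n_vmN$ function values and $\mathcal O(md)$ storage. Both need $\mathcal O(m^3)$ work per probe for the small logarithm. Under the conditions of Theorem~\ref{thm:main}, more probes and greater depth leave the error $d\mathcal B$ of SPSA-SLQ unchanged to leading order. For $n_v\le d$, bound \eqref{eq:rmse} has the order of the probe error that a generic Hessian incurs with exact products.

When measurement noise dominates, the threshold $\rho=1$ corresponds to the replication count
\[
N_{\rm c}=(1+o(1))\,\sigma^2\|\bm H^{-1}\|_F^2 .
\]
Any fixed multiple of $N_{\rm c}$ greater than one gives \eqref{eq:rmse}. Any smaller fixed multiple makes SPSA-SLQ fail beyond a bounded depth. The powers of $m$ in our bounds have not been optimized.

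\begin{remark}[Meaning of the threshold]
The threshold concerns positivity of the projection, and it is not a limit on the information in the products. Indeed, the first two rows and columns of $\bm A_m^\star$ give $t=A_{21}^\star(A_{21}^\star-A_{12}^\star)$. Its diagonal and subdiagonal determine the first $2m-1$ moments of $\nu_t$. Subtracting $t$ from the second free cumulant recovers those of $\nu$. At fixed depth this procedure is consistent for every $t$. We make no claim about its conditioning as $m$ grows.
\end{remark}

\section{Numerical Illustrations}
\label{sec:numerics}

Both examples evaluate closed formulas. No new simulations are reported.

\subsection{Example 1: A Semicircular Spectrum}

Let $\nu$ be the semicircle law with mean $\lambda$ and variance $w$, where $\lambda>2\sqrt w$. The case $w=0$ is a multiple of the identity. Put $\beta^2=w+t$. The $P_j$ are rescaled Chebyshev polynomials of the second kind, and $DP_j=P_{j-1}/\beta$. Thus $\bm A_m^\star$ is tridiagonal with diagonal $\lambda$, subdiagonal $\beta$, and superdiagonal $w/\beta$.

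The $(1,1)$ entry of its logarithm depends on the off-diagonal entries only through their product $w$. The unsymmetrized limit therefore equals the noise-free Gauss rule for every $m$ and $t$. Symmetrization gives instead the Gauss rule of a semicircle law with variance
\[
w_{\rm S}=w+\frac{t^2}{4(w+t)} .
\]
The matrix $\bm S_m^\star$ is positive definite exactly when $2\sqrt{w_{\rm S}}\cos(\pi/(m+1))<\lambda$.

The usual tridiagonal Lanczos rule has variance $w+t$. So the symmetrization of \cite{zhangspall} is already an improvement on that rule. Its distortion is quadratic in $t$ when $t\ll w$, and linear when the spectrum is clustered on the scale of the errors.

\subsection{Example 2: Depth-Two Fisher Information}

If $\nu$ has mean $\lambda$, variance $w$, and third central moment $\chi$, then
\begin{equation}
\bm A_2^\star=\begin{pmatrix}\lambda&w/\beta\\ \beta&\lambda+\chi/\beta^2\end{pmatrix},\qquad\beta^2=w+t .
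\label{eq:depthtwo}
\end{equation}
We apply this formula to the Gaussian model in Example~2 of \cite{zhangspall}, which uses $N=50d$ and one probe. For observations in $\R^n$, the dimension is $d=n(n+3)/2$. Put $s_k=\sum_{i=1}^{30}(1+\sqrt i/2)^{-k}$. The eigenvalues $s_1$ and $s_2/2$ each have multiplicity $n$, and all others equal $s_2$.

In the small-step limit, each contrast uses a sample Hessian $\widehat{\bm H}$. Gaussian moments give the error level
\[
t=\frac{\E\|\widehat{\bm H}\|_F^2}N=\frac{\|\bm H\|_F^2+2n^2s_3+n^2(n+1)s_4}{50d}.
\]
The spectrum and the level vary with $d$, and the contrast noise depends on the perturbation. Table~\ref{tab:example} is therefore a comparison and does not follow from the theorems.

\begin{table}[t]
\centering
\caption{Signed log-determinant errors predicted by \eqref{eq:depthtwo}, including quadrature error. The last column is the three-run root-mean-square error reported in \cite{zhangspall}.}
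\label{tab:example}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}rrrrrrr@{}}
\toprule
$d$&$t$&$\rho$&Sym.&Unsym.&$\sqrt{d\rho}$&Reported\\
\midrule
209&1.27&0.079&$0.0$&$0.2$&4.1&4.7\\
989&2.02&0.115&$-8.7$&$-4.2$&10.7&7.2\\
3002&3.13&0.172&$-53.6$&$-17.7$&22.7&41.3\\
\bottomrule
\end{tabular}
\end{table}

The column $\sqrt{d\rho}$ approximates the standard deviation of $d\,\bm q_1^\top\bm H^{-1}\bm\omega_1$ and indicates the run-to-run variation. On that scale, the reported errors agree with the symmetrized predictions. At $d=3002$, the formula attributes about two thirds of the systematic error to symmetrization. The rest is due to stopping at depth two.

\section{Conclusion}
\label{sec:conclusion}

With fresh isotropic errors of constant level, the Lanczos projection has the explicit limit \eqref{eq:operator}. Its symmetric part is a compressed multiplication operator. This identifies both the completion threshold of SPSA-SLQ and its bias, which is negative and proportional to the dimension. Below the threshold, the logarithm of the unsymmetrized projection reduces the bias to $\mathcal O(1)$ without further evaluations.

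The exact threshold is proved for unbiased products with a constant error level. For varying levels, Theorem~\ref{thm:general} gives a sufficient condition, and the sharp condition remains open.

\begin{thebibliography}{99}
\bibitem{pronzato} L. Pronzato, ``Optimal experimental design and some related control problems,'' \emph{Automatica}, vol.~44, pp.~303--325, 2008.
\bibitem{zhangspall} G. Zhang and J. C. Spall, ``Estimating Hessian log-determinants without forming the Hessian matrix,'' arXiv:2611.19168, 2026.
\bibitem{spall} J. C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Automat. Control}, vol.~37, pp.~332--341, 1992.
\bibitem{ubaru} S. Ubaru, J. Chen, and Y. Saad, ``Fast estimation of $\tr(f(A))$ via stochastic Lanczos quadrature,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, pp.~1075--1099, 2017.
\bibitem{greenbaum} A. Greenbaum, ``Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences,'' \emph{Linear Algebra Appl.}, vol.~113, pp.~7--63, 1989.
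\bibitem{simoncini} V. Simoncini and D. B. Szyld, ``Theory of inexact Krylov subspace methods and applications to scientific computing,'' \emph{SIAM J. Sci. Comput.}, vol.~25, pp.~454--477, 2003.
\bibitem{musco} C. Musco, C. Musco, and A. Sidford, ``Stability of the Lanczos method for matrix function approximation,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2018.
\bibitem{granziol} D. Granziol and K. Juarev, ``Hessian spectral analysis at foundation model scale,'' arXiv:2602.00816, 2026.
\bibitem{chentrogdon} T. Chen and T. Trogdon, ``Stability of the Lanczos algorithm on matrices with regular spectral distributions,'' \emph{Linear Algebra Appl.}, vol.~682, 2024.
\bibitem{adams} R. P. Adams \emph{et al.}, ``Estimating the spectral density of large implicit matrices,'' arXiv:1802.03451, 2018.
\bibitem{paquette} E. Paquette and T. Trogdon, ``Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices,'' \emph{Comm. Pure Appl. Math.}, vol.~76, 2023.
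\bibitem{cgt} T. Chen, A. Greenbaum, and T. Trogdon, ``GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices,'' arXiv:2303.02042, 2023.
\bibitem{asymmetry} Y. Chen, C. Cheng, and J. Fan, ``Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices,'' \emph{Ann. Statist.}, vol.~49, pp.~435--458, 2021.
\bibitem{biane} P. Biane, ``On the free convolution with a semi-circular distribution,'' \emph{Indiana Univ. Math. J.}, vol.~46, pp.~705--718, 1997.
\bibitem{hozhong} C.-W. Ho and P. Zhong, ``Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions,'' \emph{J. Eur. Math. Soc.}, vol.~25, 2023.
\bibitem{bianeSB} P. Biane, ``Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems,'' \emph{J. Funct. Anal.}, vol.~144, pp.~232--286, 1997.
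\bibitem{voiculescu} D. Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory V,'' \emph{Invent. Math.}, vol.~132, pp.~189--227, 1998.
\bibitem{elman} S. C. Eisenstat, H. C. Elman, and M. H. Schultz, ``Variational iterative methods for nonsymmetric systems of linear equations,'' \emph{SIAM J. Numer. Anal.}, vol.~20, pp.~345--357, 1983.
\end{thebibliography}
\end{document}
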